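# Hearing the Sampler: The Score Hamiltonian Has Critical Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Score Hamiltonian of Halmos and Hanin determines a conservative score, but many non-conservative scores share one Hamiltonian. We classify these scores on the torus and find the laws that their Langevin samplers can produce. Let $\lambda>0$ be the ground-state energy. In dimension $d\le3$, every such sampler settles within $O(\lambda)$ of the ground-state density. We compute the worst case exactly and prove an adiabatic theorem whose hypotheses involve only the Hamiltonians. In dimension $d\ge4$, the stationary laws are weakly dense among *all* probability measures, however small $\lambda$ is, and the Girsanov bound is sharp at every time despite the spectral gap.

## I. Introduction

Score-based generative models learn a vector field $S\approx\nabla\log\rho_{\rm data}$ and use it as the drift of a diffusion [2–4]. Halmos and Hanin [1] attached to each such field a Schrödinger operator $\widehat H_S$, the *Score Hamiltonian*, and recast sampling as adiabatic transport of its ground state (see also [5]). The correspondence is exact when $S$ is a gradient. Learned scores usually are not gradients. The operator is then still self-adjoint, but it is no longer equivalent to the generator of the sampler. We ask how much it still determines.

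The potential of $\widehat H_S$ is half of Hyvärinen's per-sample loss [2], so the question also has a statistical form. If two scores have the same score-matching loss on every data set, must they generate nearly the same distribution?

Earlier work starts from the size or shape of the score error. Girsanov's theorem gives bounds that accumulate over time [6]. A Poincaré inequality removes the leading accumulation but leaves a term $\epsilon_{\rm score}^2T$ [7]. Errors that are divergence-free with respect to the data density do not affect the marginals [8, 9]. A small $L^2$ error is compatible with a wrong stationary law [10, 11], although for a conservative score such a failure must close the model's spectral gap [1]. The closest result is the non-conservative tracking bound in Appendix B of [1]. It uses a form bound and a variance for the rotational part of the score, and neither is a function of $\widehat H_S$.

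Here we fix the entire Hamiltonian and let the score vary. We find three things.

1. The scores with a given Hamiltonian are parametrized by divergence-free currents. Up to closure, their stationary amplitudes are exactly the supersolutions of that Hamiltonian (Thms. II.1 and II.2).
2. For $d\le3$, the Hamiltonian controls the stationary law, the relaxation rate and the adiabatic tracking error of every such score (Thms. II.3(a) and II.4(a)).
3. For $d\ge4$, it controls none of these (Thms. II.3(b) and II.4(b)). In high dimension the failure already occurs for the harmonic oscillator, with scores whose Lipschitz constant is independent of $d$ (Thm. II.6).

## II. Main Results

Except where stated, we work on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, so that no error can hide in the tails. A *score* is any smooth vector field $S$. Its sampler and the law $\mu_\tau$ of that sampler obey

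$$
dx_\tau=S(x_\tau)\,d\tau+\sqrt2\,dW_\tau,\qquad \partial_\tau\mu_\tau=L_S^*\mu_\tau:=\nabla^2\mu_\tau-\nabla\cdot(\mu_\tau S). \tag{1}
$$

There is a unique stationary density $\pi_S$, which is smooth and positive. Its current $j_S=\pi_SS-\nabla\pi_S$ is divergence-free. The Score Hamiltonian and its quadratic form are [1]

$$
\widehat H_S=-\nabla^2+\tfrac12\nabla\cdot S+\tfrac14|S|^2,\qquad \langle\psi,\widehat H_S\psi\rangle=\int\big|\nabla\psi-\tfrac12S\psi\big|^2 . \tag{2}
$$

In nonequilibrium statistical mechanics, $-\widehat H_S$ is the tilted generator at the symmetry point of the fluctuation relation [12].

Every operator (2) can be written in terms of its ground-state density $\rho$ and its ground-state energy $\lambda\ge0$ as

$$
\widehat H=\widehat H_\rho+\lambda,\qquad \widehat H_\rho:=-\nabla^2+\nabla^2\sqrt\rho/\sqrt\rho. \tag{3}
$$

We fix any smooth positive density $\rho$ and any $\lambda$. We write $(E_k,\psi_k)$ for the orthonormal eigenpairs of (3), so that $\psi_0=\sqrt\rho$ and $E_0=\lambda$, and we set $\Delta=E_1-E_0$. The object of study is the *fibre*

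$$
\mathcal F=\{S:\widehat H_S=\widehat H\}.
$$

By (2), every $S\in\mathcal F$ satisfies $\int|S-\nabla\log\rho|^2\rho=4\lambda$. For $\lambda=0$ the fibre is therefore the single conservative score $\nabla\log\rho$. From now on $\lambda>0$, and we ask:

1. Which laws $\pi_S$ occur as $S$ ranges over $\mathcal F$, and how far can they be from $\rho$?
2. Does the spectral gap of $\widehat H$ stop the non-conservative error from accumulating in time?

### A. Samplers with a Given Score Hamiltonian

We answer question 1 in three steps. The first describes the fibre.

**Thm. II.1 (Classification of scores).** *For each smooth divergence-free field $j\not\equiv0$, the equation*

$$
\widehat Hu=\tfrac14|j|^2u^{-3} \tag{4}
$$

*has exactly one smooth positive solution. The score $S=2\nabla\log u+j/u^2$ lies in $\mathcal F$ and has $\pi_S\propto u^2$. Every element of $\mathcal F$ arises in this way, from a field $j$ that is unique up to a positive factor.*

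For $d=1$ the fibre has two points, which recovers the fold structure of the periodic Riccati map [13]. The fibres on the line are described in [14]. For $d\ge2$ the fibre is parametrized by an infinite-dimensional sphere. Density–current coordinates, and a nonlinear equation for the density at fixed current, also appear in ergodic control [15].

Equation (4) forces $\widehat H\sqrt{\pi_S}\ge0$. In the limit, this is the only constraint.

**Thm. II.2 (Attainable laws).** *Let $d\ge2$. A probability density $p$ is a total variation limit of laws $\pi_S$ with $S\in\mathcal F$ if and only if $\widehat H\sqrt p\ge0$ in the sense of distributions.*

To measure this set we use the angle $\theta(p,q)=\arccos\int\sqrt{pq}$, which satisfies $1-\cos\theta\le d_{\rm TV}\le\sin\theta$. Let $\Delta(\pi)$ be the inverse Poincaré constant of $\pi$. Under (1), $\sqrt{\chi^2(\mu_\tau\|\pi_S)}$ decays at rate at least $\Delta(\pi_S)$.

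**Thm. II.3 (Critical dimension).** *For $d\ge2$,*

$$
\sup_{S\in\mathcal F}\tan\theta(\pi_S,\rho)=\lambda\kappa,\qquad \kappa^2:=\sup_y\sum_{k\ge1}\frac{\psi_k(y)^2}{E_k^2\,\psi_0(y)^2}. \tag{5}
$$

*(a) If $d\le3$, there is a constant $C$, depending only on $\rho$, such that $\kappa\le C$ and every $S\in\mathcal F$ satisfies*

$$
d_{\rm TV}(\pi_S,\rho)\le C\lambda,\qquad \Delta(\pi_S)\ge(1-C\lambda)\Delta .
$$

*(b) If $d\ge4$, then $\kappa=\infty$, and every probability measure on $\mathbb T^d$ is a weak limit of laws $\pi_S$ with $S\in\mathcal F$. Moreover, $\inf_{S\in\mathcal F}\Delta(\pi_S)=0$.*

The density statement in (b) also holds on $\mathbb R^d$ for every smooth confining potential (Remark B.2).

The threshold has a simple explanation. A trap in a conservative score appears as a well in the Schrödinger potential. Adding a vortex raises the potential by its kinetic energy, and this can fill the well exactly. Outside a small vortex at $y$, the amplitude $\sqrt{\pi_S}$ resembles the Green function of $\widehat H$, whose singularity is $|x-y|^{2-d}$ for $d\ge3$. This singularity is square integrable for $d=3$. For $d\ge4$ it is not, and the trap can hold almost all of the mass.

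Thm. II.3 also decides when the error floor $\epsilon_{\rm score}/\sqrt\Delta$ of [1] extends to the actual stationary law of a non-conservative score. Let $\rho_{\rm data}$ be smooth and positive, and put $\epsilon_{\rm score}^2=\frac12\int|S-\nabla\log\rho_{\rm data}|^2\rho_{\rm data}$. Taking $\psi=\sqrt{\rho_{\rm data}}$ in (2) gives $\lambda+\Delta\sin^2\theta(\rho_{\rm data},\rho)\le\epsilon_{\rm score}^2/2$. Hence

$$
d_{\rm TV}(\pi_S,\rho_{\rm data})\le\frac{\epsilon_{\rm score}}{\sqrt{2\Delta}}+\frac{\kappa\,\epsilon_{\rm score}^2}{2}\qquad(d=2,3).
$$

For $d\ge4$, take $\rho_{\rm data}=\rho$. Then $\epsilon_{\rm score}^2=2\lambda$ can be arbitrarily small with $\Delta$ fixed, while the supremum of the left side over $\mathcal F$ equals $1$.

### B. Adiabatic Theorem for Non-Conservative Scores

We turn to question 2. An annealed sampler follows (1) with $S=S_{t_\tau}$, where $S_t$ is a smooth family of scores and $t_\tau$ is a smooth schedule.

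**Thm. II.4 (Damping and its failure).**

*(a) Let $d\le3$, and let $(\rho_t)_{t\in[0,T]}$ be a smooth family of positive densities. There are $C,c>0$, depending only on this family, with the following property. If $\widehat H_{S_t}=\widehat H_{\rho_t}+\lambda_t$ with $\lambda_t\le\lambda$, and $\|\dot t\|_\infty\le1$, then for every initial law and every $\tau>0$,*

$$
\mu_\tau(x)\ge\Big[1-C\big(e^{-c\tau}+\|\dot t\|_\infty+\lambda\big)\Big]\rho_{t_\tau}(x)\quad\text{for all }x. \tag{6}
$$

*(b) Let $d\ge4$, and let $\mu^S_\tau$ solve (1) with a fixed score $S$ and $\mu_0=\rho$. Then for every $\tau>0$,*

$$
\sup_{S\in\mathcal F}\mathrm{KL}(\rho\,\|\,\mu^S_\tau)=\lambda\tau,\qquad 1-e^{-\lambda\tau}\le\sup_{S\in\mathcal F}d_{\rm TV}(\mu^S_\tau,\rho)\le1-e^{-2\lambda\tau}. \tag{7}
$$

The three terms in (6) come from the initial law, the annealing speed and the non-conservativity. Because the bound is pointwise, $C$ times their sum also bounds $d_{\rm TV}(\mu_\tau,\rho_{t_\tau})$. Unlike the non-conservative bound of [1], it needs no control of the rotational field beyond the number $\lambda$. That field may be arbitrarily large on small sets, and it may vary arbitrarily fast in space and time.

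In (7), $\lambda\tau$ is the bound that Girsanov's theorem gives from the score error alone. So for $d\ge4$, knowing every eigenvalue and eigenfunction of the model does not improve that bound at any time. In particular, the extra hypotheses in [1] cannot be replaced by conditions on the Hamiltonian.

### C. High-Dimensional Examples

The traps behind Thm. II.3(b) are narrow. In high dimension, a Hamiltonian can also conceal a smooth law in total variation.

*Product measures.* Any smooth product law can pass for any other.

**Corollary II.5.** *Let $r\ne q$ be smooth positive densities on the circle. There is $c>0$ such that, for all large $d$, some score on $\mathbb T^d$ satisfies*

$$
\widehat H_S=\widehat H_{r^{\otimes d}}+e^{-cd},\qquad d_{\rm TV}(\pi_S,q^{\otimes d})\le e^{-cd}.
$$

*Harmonic oscillator.* For Gaussians we can construct such a score explicitly and control its regularity.

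**Thm. II.6 (A Lipschitz example).** *For every $\sigma>1$ there are $c,L>0$ such that the following holds for all large even $d$. There is a smooth $L$-Lipschitz score on $\mathbb R^d$, with $x\cdot S(x)\le-|x|^2/\sigma^2$, for which*

$$
\widehat H_S=-\nabla^2+\tfrac14|x|^2-\tfrac d2+\lambda,\qquad 0<\lambda\le e^{-cd},
$$

*and yet $d_{\rm TV}\big(\pi_S,\mathcal N(0,\sigma^2I)\big)\le e^{-cd}$.*

This Hamiltonian has ground-state density $\mathcal N(0,I)$ and gap exactly $1$. At every point of $\mathbb R^d$, including the model's own samples, the Hyvärinen loss of $S$ exceeds that of the true score $-x$ by exactly $2\lambda$. The Lipschitz counterexamples of [11] are constrained only through their $L^p$ error under the data law.

### D. Discussion

One further number controls the stationary law in every dimension. The entropy production rate

$$
e_p=\int|j_S|^2/\pi_S=\mathbb E_{\pi_S}\big[\,|S|^2+\nabla\cdot S\,\big]
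$$

is an average over the model's own stationary samples. By (4), $e_p=4\langle\sqrt{\pi_S},\widehat H\sqrt{\pi_S}\rangle$, so $d_{\rm TV}(\pi_S,\rho)^2\le(e_p/4-\lambda)/\Delta$. A concealed mode must therefore dissipate.

Our results concern worst cases over a fibre, and we make no claim that training finds these scores. The positive results for $d\le3$ use compactness, and their constants depend on $\rho$ through more than its gap. In (7), the worst case is exact for relative entropy but only bracketed for total variation.

## Overview of Supplementary Material

Appendix A gives the identity linking the sampler to the Hamiltonian, estimates the Green function, and isolates the facts that depend on dimension. Appendix B proves Thms. II.1–II.4. Appendix C treats the high-dimensional examples. Unmarked norms and inner products are those of $L^2(dx)$.

## Appendix A: Technical Preliminaries

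The following identity is an imaginary-time form of the Madelung equations. Its ground-state case appears in [1].

**Lemma A.1 (Amplitude identity).** *For every score $S$ and every smooth $u>0$,*

$$
\widehat H_Su=\tfrac14|S-2\nabla\log u|^2u-\frac{L_S^*(u^2)}{2u}.
$$

*Proof.* Put $J=S-2\nabla\log u$, so that $L_S^*(u^2)=-\nabla\cdot(u^2J)$. Then

$$
\tfrac12\nabla\cdot S+\tfrac14|S|^2=\frac{\nabla^2u}{u}+\Big(\tfrac12\nabla\cdot J+J\cdot\nabla\log u\Big)+\tfrac14|J|^2 .
$$

The bracket equals $\nabla\cdot(u^2J)/(2u^2)$. Multiply by $u$ and subtract $\nabla^2u$. ∎

In particular, every positive solution of (1), with a fixed or time-dependent score, satisfies

$$
(\partial_\tau+\widehat H_S)\sqrt{\mu_\tau}\ge0. \tag{A1}
$$

Let $K_s$ be the kernel of $e^{s\nabla^2}$ on $\mathbb T^d$, and put $\Gamma=\int_0^1K_s\,ds$. The function $\Gamma$ has a positive lower bound and is bounded outside each neighborhood of $0$. Near $0$ it is $O(\log(1/|x|))$ for $d=2$ and $O(|x|^{2-d})$ for $d\ge3$.

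**Lemma A.2 (Green function).** *The kernel of $G=\widehat H^{-1}$ has a positive lower bound and satisfies*

$$
G(x,y)=\psi_0(x)\psi_0(y)\big(\lambda^{-1}+g(x,y)\big),\qquad g\ge-C,\qquad |g(x,y)|\le C\,\Gamma(x-y),
$$

*where $C$ depends only on $\rho$. If finite positive measures $m_n$ converge weakly to $m$, then $Gm_n\to Gm$ in $L^1$.*

*Proof.* Write the kernel of $e^{-s\widehat H_\rho}$ as $\psi_0(x)q_s(x,y)\psi_0(y)$. Then $g=\int_0^\infty e^{-\lambda s}(q_s-1)\,ds$. The potential is bounded, so the Feynman–Kac formula gives $0<q_s\le CK_s(x-y)$ for $s\le1$. For $s\ge1$, the eigenfunction expansion and Cauchy–Schwarz give

$$
|q_s(x,y)-1|\le e^{-\Delta(s-1)}\sqrt{q_1(x,x)\,q_1(y,y)} .
$$

These estimates yield the bounds on $g$. They also give $q_s\ge\frac12$ for large $s$, which bounds $G$ below.

For the last claim, write $G=\int_0^\varepsilon e^{-s\widehat H}ds+e^{-\varepsilon\widehat H}G$. The first term has norm $O(\varepsilon)$ from measures to $L^1$, and the second has a continuous kernel. ∎

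The dimension threshold comes from the next lemma, whose content is classical. Inequality (A3) is a weak Harnack inequality in the style of Moser [16]. Part (b) is the fact behind essential self-adjointness of the Laplacian on a punctured space [17]. It is also the reason why point interactions [18] exist only for $d\le3$.

**Lemma A.3 (Dependence on dimension).**

*(a) Let $d\le3$. Then $\Gamma\in L^2$, and uniformly in $y$,*

$$
\|\Gamma(\cdot-y)\,\zeta\|\le C\|\zeta\|_{W^{1,2}}. \tag{A2}
$$

*Moreover, there is $c_d>0$ such that every smooth $w\ge0$ with $\partial_sw\ge\nabla^2w$ on $[0,2]\times\mathbb T^d$ satisfies*

$$
\min_xw(2,x)\ge c_d\int_0^1\|w(s)\|\,ds. \tag{A3}
$$

*(b) Let $d\ge4$ and let $Y$ be a finite set. Smooth functions that vanish near $Y$ are dense in $W^{2,2}$. In particular, point evaluation is unbounded on $W^{2,2}$.*

*Proof.* (a) For $d=3$, (A2) is Hardy's inequality. For $d\le2$, it follows from $\Gamma\in L^4$ and $W^{1,2}\subset L^4$. Taking $\zeta=1$ gives $\Gamma\in L^2$.

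For (A3), put $F=\partial_sw-\nabla^2w\ge0$. Then $w(s)=K_s*w(0)+\int_0^sK_{s-r}*F(r)\,dr$, so

$$
\int_0^1\|w(s)\|\,ds\le\Big(\|w(0)\|_{L^1}+\int_0^1\|F(r)\|_{L^1}dr\Big)\int_0^1\|K_s\|\,ds=\|w(1)\|_{L^1}\int_0^1\|K_s\|\,ds .
$$

The last integral is finite because $\|K_s\|\le Cs^{-d/4}$ and $d\le3$. Finally, $w(2)\ge K_1*w(1)\ge(\min K_1)\|w(1)\|_{L^1}$.

(b) By Hahn–Banach and a partition of unity, it suffices to show that an element of $W^{-2,2}$ supported at one point $y$ is zero. Such an element is a finite combination of derivatives of $\delta_y$. Its Fourier coefficients are $e^{-ik\cdot y}P(k)$ for a polynomial $P$. If $P\ne0$, then $|P|$ is bounded below on an open cone outside some ball. The sum $\sum_k|P(k)|^2(1+|k|^2)^{-2}$ then diverges for $d\ge4$. ∎

## Appendix B: Proofs of Main Results

### 1. Proof of Theorem II.1

For existence we use sub- and supersolutions, as is done for the Lichnerowicz equation [19]. Put $a=|j|^2/4$ and $w=Ga$, which is smooth and positive. Choose $0<\alpha<\beta$ with $\alpha^4w^3\le1\le\beta^4w^3$ on $\operatorname{supp}a$. Then

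$$
\widehat H(\alpha w)\le a(\alpha w)^{-3},\qquad \widehat H(\beta w)\ge a(\beta w)^{-3}.
$$

Take $M$ so large that, for every $x$, the function $r\mapsto Mr+a(x)r^{-3}$ is increasing on $r\ge\alpha w(x)$. The map $u\mapsto(\widehat H+M)^{-1}(Mu+au^{-3})$ preserves order and sends the order interval $[\alpha w,\beta w]$ into itself. Its iterates from $\alpha w$ increase to a fixed point. This fixed point solves (4), and it is smooth by elliptic regularity.

Now let $u$ solve (4), and let $v$ be any smooth positive function. Since $(u^{-3}-v^{-3})(u-v)\le0$,

$$
\langle u-v,\widehat H(u-v)\rangle\le\langle u-v,\;av^{-3}-\widehat Hv\rangle .
$$

Therefore

$$
\sqrt\lambda\,\|u-v\|\le\|\widehat H^{1/2}(u-v)\|\le\big\|\widehat H^{-1/2}\big(av^{-3}-\widehat Hv\big)\big\|. \tag{B1}
$$

Taking $v$ to be a second solution proves uniqueness.

For $S=2\nabla\log u+j/u^2$ we have $L_S^*(u^2)=-\nabla\cdot j=0$. Thus $\pi_S=u^2/\|u\|^2$ and $j_S=j/\|u\|^2$. Lemma A.1 gives $\widehat H_Su=au^{-3}=\widehat Hu$. Since $u>0$, the two potentials agree, so $S\in\mathcal F$. Replacing $j$ by $cj$ with $c>0$ replaces $u$ by $\sqrt c\,u$ and leaves $S$ unchanged.

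Conversely, let $S\in\mathcal F$. By Lemma A.1, the pair $u=\sqrt{\pi_S}$, $j=j_S$ solves (4). Also $j_S\not\equiv0$, because $\widehat H$ is injective. ∎

### 2. Proof of Theorem II.2

The key step shows that an oscillating current can imitate any nonnegative source.

**Lemma B.1 (Realization).** *Let $d\ge2$, let $f\ge0$ be smooth and nonzero, and put $v=Gf$. There are smooth divergence-free fields $j_n\not\equiv0$, supported in $\operatorname{supp}f$, whose solutions $u_n$ of (4) converge to $v$ in $L^2$.*

*Proof.* Fix a small $\varepsilon>0$. Choose a smooth $b\not\equiv0$, supported in $\operatorname{supp}f$, with $|b^2-fv^3|\le\varepsilon$. For example, compose $fv^3$ with a smooth approximation of the square root that vanishes near $0$. Put

$$
\phi_N=\sqrt8\,N^{-1}b\sin Nx_1,\qquad j_N=(\partial_2\phi_N,-\partial_1\phi_N,0,\dots,0).
$$

Then $\nabla\cdot j_N=0$, and $\frac14|j_N|^2=2b^2\cos^2Nx_1+O(1/N)$ converges weakly in $L^2$ to $b^2$. Since $\widehat H^{-1/2}$ is compact, (B1) gives

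$$
\limsup_{N\to\infty}\|u_N-v\|\le\lambda^{-1}\|b^2v^{-3}-f\|\le C\varepsilon,
$$

with $C$ independent of $\varepsilon$. Take a diagonal sequence. ∎

Suppose that $\pi_{S_n}\to p$ in total variation, with $S_n\in\mathcal F$. Then $\sqrt{\pi_{S_n}}\to\sqrt p$ in $L^2$, and the inequality $\widehat H\sqrt{\pi_{S_n}}\ge0$ passes to the limit.

Conversely, suppose $\widehat H\sqrt p\ge0$. For $s>0$ the function $v_s=e^{-s\widehat H}\sqrt p$ is smooth and positive. For smooth $\zeta\ge0$ we have $\langle\widehat Hv_s,\zeta\rangle=\langle\sqrt p,\widehat He^{-s\widehat H}\zeta\rangle\ge0$. So Lemma B.1 applies with $f=\widehat Hv_s$. Since $v_s\to\sqrt p$ in $L^2$ as $s\downarrow0$, there are solutions $u_n$ of (4) with $u_n\to\sqrt p$. Their stationary laws $u_n^2/\|u_n\|^2$ converge to $p$ in $L^1$. ∎

### 3. Proof of Theorem II.3

*The exact formula.* Let $u=Gf$ with $f\ge0$ smooth and nonzero. Let $m$ be the probability measure proportional to $\psi_0f\,dx$. Since $\langle u,\psi_k\rangle=\langle f,\psi_k\rangle/E_k$, the angle $\theta$ between $u$ and $\psi_0$ satisfies

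$$
\tan^2\theta=\lambda^2\sum_{k\ge1}E_k^{-2}\Big(\int\frac{\psi_k}{\psi_0}\,dm\Big)^2 .
$$

Jensen's inequality bounds the right side by $\lambda^2\kappa^2$. By (4), this applies to every $\sqrt{\pi_S}$ with $S\in\mathcal F$. Conversely, every smooth probability density $m$ comes from some $f$, and Lemma B.1 approximates the corresponding $u$. Letting $m\to\delta_y$ and applying Fatou's lemma proves (5).

*Part (a).* For $k\ge1$, the coefficient of $g(\cdot,y)$ along $\psi_k/\psi_0$ in $L^2(\rho)$ is $\psi_k(y)/(E_k\psi_0(y))$. For $k=0$ it is zero. Hence $\kappa=\sup_y\|g(\cdot,y)\|_{L^2(\rho)}\le C$, by Lemmas A.2 and A.3(a). The total variation bound follows from (5).

For the gap, take $u=\sqrt{\pi_S}$ and $m$ as above, and put $z=\langle u,\psi_0\rangle$. Lemma A.2 gives

$$
\pi_S=z^2\rho h^2,\qquad h=1+\lambda\int g(\cdot,y)\,m(dy)\ge1-C\lambda .
$$

Let $\zeta$ be smooth, and subtract a constant so that $\int\zeta\rho=0$. Minkowski's inequality, (A2) and the Poincaré inequality for $\rho$ give

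$$
\operatorname{Var}_{\pi_S}\zeta\le z^2\|h\zeta\|^2_{L^2(\rho)}\le z^2\big(\Delta^{-1/2}+C\lambda\big)^2\int|\nabla\zeta|^2\rho .
$$

On the other hand, $\int|\nabla\zeta|^2\pi_S\ge z^2(1-C\lambda)_+^2\int|\nabla\zeta|^2\rho$. Divide the two inequalities and enlarge $C$.

*Part (b).* Let $\eta_n$ be smooth probability densities whose supports shrink to a point $y$, and put $v_n=G\eta_n$.

First, $\|v_n\|\to\infty$. Otherwise a bounded subsequence would give $|\zeta(y)|=\lim|\langle v_n,\widehat H\zeta\rangle|\le C\|\zeta\|_{W^{2,2}}$ for all smooth $\zeta$ supported in a fixed ball around $y$. This contradicts Lemma A.3(b). Since $\langle v_n,\psi_0\rangle=\langle\eta_n,\psi_0\rangle/\lambda$ stays bounded, the angle between $v_n$ and $\psi_0$ tends to $\pi/2$. Thus $\kappa=\infty$.

Second, $v_n$ stays bounded in $L^2$ away from $y$. Let $\chi$ be smooth, zero near $y$, and equal to $1$ outside a small ball. For large $n$ we have $\chi\eta_n=0$, and integration by parts gives

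$$
\lambda\|\chi v_n\|^2\le\langle\chi v_n,\widehat H(\chi v_n)\rangle=\int v_n^2|\nabla\chi|^2 .
$$

Near $\operatorname{supp}\nabla\chi$, the functions $v_n$ are positive solutions of $\widehat Hv_n=0$ that are bounded in $L^1$. By the elliptic Harnack inequality, the right side is bounded.

Consequently $\hat v_{n,y}=v_n/\|v_n\|$ has norm $1$ and tends to zero in $L^2$ outside every neighborhood of $y$. Given $\nu=\sum_iw_i\delta_{y_i}$ with distinct $y_i$, the measures $\big(\sum_i\sqrt{w_i}\,\hat v_{n,y_i}\big)^2dx$ converge weakly to $\nu$. Lemma B.1 applies to each of these amplitudes. Finitely supported measures are weakly dense, so the density statement follows.

Finally, let $\pi_{S_n}\to\frac12(\delta_{y_1}+\delta_{y_2})$. Choose a smooth $\zeta$ equal to $0$ near $y_1$ and to $1$ near $y_2$. Then $\operatorname{Var}_{\pi_{S_n}}\zeta\to\frac14$, while $\int|\nabla\zeta|^2\pi_{S_n}\to0$. Hence $\Delta(\pi_{S_n})\to0$. ∎

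**Remark B.2 (Euclidean space).** Let $\widehat H=-\nabla^2+V$ on $\mathbb R^d$, with $d\ge4$, $V$ smooth, $V\to\infty$ at infinity, and $\lambda>0$. Its resolvent is compact and improves positivity. For compactly supported $j$ and $f$, these are the only global properties used in the existence proof for (4), in Lemma B.1 and in part (b) above. Hence every probability measure on $\mathbb R^d$ is a weak limit of densities $\pi$ with $L_S^*\pi=0$ and $\widehat H_S=\widehat H$. These scores equal $\nabla\log\pi$ outside a compact set.

### 4. Proof of Theorem II.4

*Part (a).* We may assume $\lambda\le1$, since otherwise (6) is trivial. Write $u=\sqrt{\mu_\tau}$ and $\psi=\sqrt{\rho_{t_\tau}}$, and set

$$
\varepsilon=\lambda+\tfrac12\|\dot t\|_\infty\sup_{t,x}|\partial_t\log\rho_t|,\qquad \ell(\tau)=\min_x\frac{u(\tau,x)}{\psi(\tau,x)}\in(0,1].
$$

Fix $\tau>0$. For $s\in[0,2]$, put

$$
w(s)=u(\tau+s)-\ell(\tau)\,e^{-\varepsilon s}\psi(\tau+s).
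$$

By (A1) and the choice of $\varepsilon$, we have $(\partial_s+\widehat H_{\rho_t}+\lambda)w\ge0$, where $t=t_{\tau+s}$. Since $w(0)\ge0$, the maximum principle gives $w\ge0$. Both $u$ and $\psi$ have norm $1$, so $\|w(s)\|\ge1-\ell(\tau)$.

Let $M=1+\sup_{t,x}|\nabla^2\sqrt{\rho_t}/\sqrt{\rho_t}|$. Then $e^{Ms}w$ is a nonnegative supersolution of the heat equation. By (A3), there is $c_0\in(0,1)$, depending only on the family $(\rho_t)$, such that $w(2)\ge c_0(1-\ell(\tau))\,\psi(\tau+2)$. It follows that

$$
1-\ell(\tau+2)\le(1-c_0)\big(1-\ell(\tau)\big)+2\varepsilon .
$$

Iterating from a time in $(0,2]$ gives $1-\ell(\tau)\le(1-c_0)^{\tau/2-1}+2\varepsilon/c_0$. Since $\mu_\tau\ge\ell^2\rho_{t_\tau}$ and $\ell^2\ge1-2(1-\ell)$, this proves (6).

*Part (b), upper bounds.* By (A1) and the maximum principle, $\sqrt{\mu_\tau}\ge e^{-\lambda\tau}\psi_0$. This gives $d_{\rm TV}(\mu_\tau,\rho)\le1-e^{-2\lambda\tau}$. With $A=S-\nabla\log\rho$ and $\varphi=\log(\mu_\tau/\rho)$, integration by parts gives

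$$
\frac{d}{d\tau}\mathrm{KL}(\rho\|\mu_\tau)=\int\big(A\cdot\nabla\varphi-|\nabla\varphi|^2\big)\rho\le\tfrac14\int|A|^2\rho=\lambda .
$$

*Part (b), lower bounds.* We place small traps at finitely many points and then let those points fill the torus, as in the homogenization of perforated domains [20].

*Step 1: the traps.* Let $m\ne0$ be a positive measure with finite support $Y$, and put $v=Gm$. Apply Lemma B.1 to mollifications of $m$. Together with Lemma A.2, this gives solutions $u_n$ of (4) such that:

- the supports of their currents shrink to $Y$;
- $u_n\to v$ in $L^1$;
- $u_n\to v$ in $L^2(D)$ for each compact set $D$ disjoint from $Y$.

The last property holds because $G$ is bounded away from the diagonal.

We have $u_n=Gf_n$ with $f_n\ge0$, and $\langle f_n,\psi_0\rangle=\lambda\langle u_n,\psi_0\rangle$ has a positive limit. The lower bound on $G$ therefore gives a positive lower bound on $u_n$, uniform in $n$. In particular, $\rho/u_n\to\rho/v$ in $L^2$.

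*Step 2: the limiting dynamics.* Let $\mu^n_\tau$ be the law of the corresponding sampler started from $\rho$, and put $\Psi^n_\tau=\mu^n_\tau/u_n$. The $\chi^2$ divergence from a stationary law does not increase, so $\|\Psi^n_\tau\|\le\|\rho/u_n\|\le C$. Off the support of the current, the score is $2\nabla\log u_n$ and $\widehat Hu_n=0$. There, equation (1) becomes $\partial_\tau\Psi^n=-\widehat H\Psi^n$.

Fix $k$ and $\varepsilon>0$. By Lemma A.3(b), there is a smooth $\zeta$ vanishing near $Y$ with $\|\zeta-\psi_k\|_{W^{2,2}}\le\varepsilon$. For all large $n$,

$$
\frac{d}{d\tau}\langle\Psi^n_\tau,\zeta\rangle=-\langle\Psi^n_\tau,\widehat H\zeta\rangle=-E_k\langle\Psi^n_\tau,\zeta\rangle+O(\varepsilon),
$$

uniformly in $n$. Integrate, let $n\to\infty$, and then let $\varepsilon\to0$. This gives $\langle\Psi^n_\tau,\psi_k\rangle\to e^{-E_k\tau}\langle\rho/v,\psi_k\rangle$ for every $k$. Hence $\Psi^n_\tau$ converges weakly in $L^2$ to $e^{-\tau\widehat H}(\rho/v)$.

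*Step 3: the mass outside the traps.* For compact $D$ disjoint from $Y$, Steps 1 and 2 give

$$
\lim_n\mu^n_\tau(D)=\int_Dv\,e^{-\tau\widehat H}(\rho/v)\le Z(m):=\int\frac\rho v\,e^{-\tau\widehat H}v .
$$

For any law $\mu$ we have $d_{\rm TV}(\mu,\rho)\ge\rho(D)-\mu(D)$. Data processing also gives

$$
\mathrm{KL}(\rho\|\mu)\ge\rho(D)\log\frac{\rho(D)}{\mu(D)}+\rho(D^c)\log\rho(D^c).
$$

Let $D$ increase to $\mathbb T^d\setminus Y$. The two suprema in (7) are then at least $-\log Z(m)$ and $1-Z(m)$, respectively.

*Step 4: many traps.* Let finitely supported measures $m$ converge weakly to $\lambda\psi_0\,dx$. By Lemma A.2, $v\to\psi_0$ in $L^1$, with a uniform positive lower bound. Hence $\rho/v\to\psi_0$ in $L^1$, and $e^{-\tau\widehat H}v\to e^{-\lambda\tau}\psi_0$ uniformly. Therefore $Z(m)\to e^{-\lambda\tau}$, which proves both lower bounds. ∎

## Appendix C: Construction of the High-Dimensional Examples

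### 1. Proof of Corollary II.5

The function $e_1=\widehat H_r\sqrt q/\sqrt q$ is bounded, and $\int e_1q=\langle\sqrt q,\widehat H_r\sqrt q\rangle>0$ because $q\ne r$. So there are $\alpha,c>0$ with $\int\exp(-\alpha e_1)\,q=\exp(-5c)$.

Put $p=q^{\otimes d}$, $\lambda=\exp(-cd)$ and $\widehat H=\widehat H_{r^{\otimes d}}+\lambda$. Then $\widehat H\sqrt p=\mathcal E\sqrt p$, where $\mathcal E(x)=\lambda+\sum_ie_1(x_i)$. Since $z_-^2\le2\alpha^{-2}\exp(-\alpha z)$ for every real $z$,

$$
\int\mathcal E_-^2\,p\le2\alpha^{-2}\exp(-5cd).
$$

The function $v=G(\mathcal E_+\sqrt p)=\sqrt p+G(\mathcal E_-\sqrt p)$ is nonnegative and satisfies $\widehat Hv\ge0$. Using $\|G\|=1/\lambda$,

$$
d_{\rm TV}\big(v^2/\|v\|^2,\,p\big)\le\sin\theta\big(v^2/\|v\|^2,\,p\big)\le\|v-\sqrt p\|\le\sqrt2\,\alpha^{-1}\exp(-3cd/2).
$$

For large $d$ this is less than $\exp(-cd)$. Apply Thm. II.2 to $v^2/\|v\|^2$. ∎

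### 2. Proof of Theorem II.6

*Reduction to one variable.* Since $d$ is even, there is an orthogonal antisymmetric matrix $R$. Put $z=|x|^2/d$ and take

$$
S(x)=-\big(1-\gamma(z)\big)x+\omega(z)Rx .
$$

The potential of $\widehat H_S$ is

$$
-\tfrac d2(1-\gamma)+z\gamma'+\tfrac{dz}4\big[(1-\gamma)^2+\omega^2\big].
$$

Write $\gamma=\eta+k$ with $\eta$ constant. The potential equals $\frac14|x|^2-\frac d2+\frac{d\eta}2$ if

$$
\omega^2=\Omega:=\eta(2-\eta)+k\Big(2-2\eta-k-\frac2z\Big)-\frac4d\,k'. \tag{C1}
$$

The rotation $\omega(z)Rx$ preserves every radial density. Thus the stationary density is proportional to $\exp\big(-\frac d2\int_1^z(1-\gamma)\big)$. Under it, $z$ has density proportional to

$$
z^{-1}e^{d\Phi(z)/2},\qquad \Phi(z)=\int_1^z\Big(\frac1r-1+\gamma(r)\Big)dr .
$$

It remains to choose $\eta$ and $k$. Below, constants depend only on $\sigma$, and $d$ is large.

*The profile.* Put $\gamma_\infty=1-\sigma^{-2}$ and $z_*=2\sigma^2/(\sigma^2+1)\in(1,\sigma^2)$. Define

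$$
k_*(z)=0\ \ (z\le1),\qquad k_*(z)=2-2/z\ \ (1\le z\le z_*),\qquad k_*(z)=\gamma_\infty\ \ (z\ge z_*).
$$

This function is nondecreasing and $2$-Lipschitz. Let $\Phi_*$ be $\Phi$ with $k_*$ in place of $\gamma$. On the three pieces, $\Phi_*'$ equals $1/z-1$, $1-1/z$ and $1/z-\sigma^{-2}$. So $\Phi_*$ is strictly increasing on $(0,\sigma^2]$.

Fix $z_2\in(z_*,\sigma^2)$ and put $\beta=\Phi_*(\sigma^2)-\Phi_*(z_2)>0$. Choose $\delta>0$ such that

$$
z_1:=z_*+4\delta\le z_2,\qquad 9\delta\sigma^2\le\beta/5 .
$$

Let $k_0$ be the convolution of $k_*$ with a smooth probability density supported in $[3\delta,4\delta]$. Then $k_0$ is smooth and nondecreasing. It vanishes for $z\le1+3\delta$, equals $\gamma_\infty$ for $z\ge z_1$, and satisfies $|k_0-k_*|\le8\delta$. Since $k_0(z)\le k_*(z-3\delta)$ and $\gamma_\infty<2$, there is $\varepsilon>0$ with

$$
2-2/z-k_0(z)\ge5\varepsilon\qquad\text{for }z\ge1+\delta. \tag{C2}
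$$

Next put $\eta=e^{-\varepsilon\delta d}$ and

$$
k_1(z)=\int_0^\infty k_0\Big(z+\frac r{\varepsilon d}\Big)e^{-r}dr .
$$

Integration by parts gives $k_1'=\varepsilon d\,(k_1-k_0)\le\varepsilon d\,k_1$. We also have $0\le k_1-k_0\le C/d$ everywhere, $k_1\le\eta$ for $z\le1+2\delta$, and $k_1=\gamma_\infty$ for $z\ge z_1$.

Let $\chi$ be a smooth function that increases from $0$ to $1$ across $[1+\delta,1+2\delta]$, and define

$$
k=(1-\eta/\gamma_\infty)\,\chi k_1 .
$$

Then $\gamma\le\gamma_\infty$, with equality for $z\ge z_1$. In particular, $x\cdot S\le-|x|^2/\sigma^2$. Moreover $k'\le\varepsilon d\,k+C\eta$, and (C2) gives $2-2\eta-k-2/z\ge4\varepsilon$ on $\operatorname{supp}k$. Therefore

$$
\Omega\ge\eta(2-\eta)+4\varepsilon k-4\varepsilon k-4C\eta/d\ge\eta>0 .
$$

So $\omega=\sqrt\Omega$ is smooth, and (C1) gives the stated Hamiltonian with $\lambda=d\eta/2\le e^{-cd}$.

*The Lipschitz constant.* The function $k_1$ is an average of translates of $k_0$. Hence $k$ and its first three derivatives are bounded uniformly in $d$. Extend $\Omega$ to $\mathbb R$ by its constant value on $z\le1$. Then $0<\Omega\le C$ and $|\Omega''|\le C$. Taylor's formula gives $0\le\Omega(z)+h\Omega'(z)+Ch^2/2$ for all real $h$, so $|\Omega'|^2\le2C\Omega$. Thus $\omega'$ is bounded uniformly in $d$.

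For $z\ge z_1$ we have $\gamma'=0$, $\Omega\ge2\varepsilon\gamma_\infty$ and $|\Omega'|\le2/z^2$. Combining the two ranges,

$$
\|DS\|_{\rm op}\le1+\omega+2z\big(|\gamma'|+|\omega'|\big)\le L .
$$

The drift is Lipschitz and dissipative, so the density found above is its unique stationary law.

*The stationary law.* We have $|\gamma-k_*|\le9\delta$, so $|\Phi-\Phi_*|\le\beta/5$ on $(0,\sigma^2]$. On that interval, $z^{-1}e^{\Phi}$ lies between two positive constants. The unnormalized mass of $\{z\le z_2\}$ is therefore at most

$$
C\exp\big[(d/2-1)\big(\Phi_*(z_2)+\beta/5\big)\big].
$$

A fixed short interval ending at $\sigma^2$ has unnormalized mass at least

$$
C^{-1}\exp\big[(d/2-1)\big(\Phi_*(\sigma^2)-2\beta/5\big)\big].
$$

Hence $\pi_S(z\le z_2)\le Ce^{-\beta d/5}$. Since $z_2<\sigma^2$, the Chernoff bound shows that $\mathcal N(0,\sigma^2I)$ also gives this set exponentially small mass.

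On $\{z>z_2\}$ we have $\gamma=\gamma_\infty$, so the two measures have the same conditional law there. Their total variation distance is at most the sum of the two small masses. This is at most $e^{-cd}$ after decreasing $c$. ∎
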